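\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\RI}{\textup{(\textit{RIOVLP}$_1$)}}

\begin{document}
\begin{frontmatter}

\title{A short proof for the restricted inverse optimal value problem on linear programming under weighted $l_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the restricted inverse optimal value problem on linear programming under weighted $l_1$ norm \RI. It asks for a cheapest change of the cost vector, with weights $d$, after which a prescribed solution $x^0$ is optimal and has a prescribed value $K$. For a unimodular coefficient matrix and integral $x^0$ and $d$, Jia, Guan, Qian and Pardalos showed that it is enough to solve $O(\log\max\{d_{max},x^0_{max},n\})$ instances of a sub-problem $(D^z)$. We give a short proof of this theorem. Firstly, we write the dual problem over a fixed box and read the denominator of an optimal $z$ from a single equation. Secondly, we find $z$ by one ternary search, which only compares values and breaks ties towards zero, followed by one rounding. No slopes or break points are computed. Thirdly, we give a formula for the passage from the dual solution to the new costs. Finally, we recover the known bound for the Hitchcock problem and reduce the shortest path case to one minimum cost flow problem.
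\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

Inverse combinatorial optimization goes back to the work of \citet{BT} on shortest paths. A survey of its problems and methods is given by \citet{Heu}.

Consider the linear program
\[
(LP_c)\qquad \min\{cx \mid Ax=b,\ x\ge 0\},
\]
with an $m\times n$ matrix $A$ and a row vector $c$. Fix a feasible solution $x^0$, weights $d_j>0$ and a real number $K$. The restricted inverse optimal value problem under weighted $l_1$ norm is
\[
\RI\qquad \min\Big\{\sum_{j=1}^n d_j|\bar c_j-c_j| \;\Big|\; x^0 \text{ is optimal for } (LP_{\bar c}),\ \bar c x^0=K\Big\}.
\]

Without the condition $\bar cx^0=K$, this is the inverse linear programming problem, which \citet{ZL} and \citet{AO} solved by duality. \citet{AG} prescribed a value but no solution, and showed that their problem is NP-hard. Both are prescribed by \citet{ZGZ} for spanning trees, and by \citet{ZQ23} and \citet{ZQ26} for shortest paths on trees.

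\citet{JGQP} introduced the problem \RI. Their main result (Theorem~6; we follow the numbering of the arXiv version) concerns a unimodular $A$ and integral $x^0$ and $d$. It states that \RI{} can be solved with $O(\log\mathcal L)$ instances of a sub-problem $(D^z)$, where
\[
\mathcal L=\max\{d_{max},x^0_{max},n\},\qquad d_{max}=\max_j d_j,\qquad x^0_{max}=\max_j x^0_j .
\]
Their proof, the only one we know, maximizes a concave piecewise linear function of $z$. It locates the two ends of the domain by two binary searches and proves an optimality criterion with twelve cases. It then runs a third binary search, which needs a test for corners and a routine for slopes.

In this paper, we prove the same bound under the same assumptions, with a different algorithm, from three short lemmas. The main observation is that the function becomes strictly unimodal on the whole real line if ties are broken towards $z=0$, including ties between two infeasible values of $z$. Flat pieces, corners and the ends of the domain then need no separate treatment. One search approximates the maximizer, and rounding makes it exact.

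The sub-problem, the use of concavity and the idea of bounding the denominators of the corners are due to \citet{JGQP}. We prove what we need of them afresh. Our reformulation in Lemma~\ref{lem-model} follows \citet{ZL} and \citet{AO}. Search on unimodal functions \citep{Kie} and rounding by continued fractions \citep[Section~5.1]{GLS} are classical. Two results on flows are also close. \citet{AOSZ} solved the simple equal flow problem by a one-parameter search with logarithmically many minimum cost flows. \citet{HKT} did so for budget-constrained flows, ending with a convex combination of two neighbouring solutions, a standard device which we use in Theorem~\ref{thm-last}.

The rest of the paper runs as follows. Section~\ref{sec-prop} gives the model, its dual and the unimodality property. Section~\ref{sec-solve} proves the main theorem and makes the last step of the algorithm explicit. Section~\ref{sec-app} treats the Hitchcock and shortest path problems, and Section~\ref{sec-con} concludes.

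\section{Properties of the problem \RI{} and its dual}\label{sec-prop}

In this section, all data are arbitrary real numbers, with $d>0$.

\subsection{The mathematical model}

Put $J=\{j\mid x^0_j=0\}$ and $\bar J=\{j\mid x^0_j>0\}$, and write $A_j$ for column $j$ of $A$. Set $l_j=0$ for $j\in J$ and $l_j=-d_j$ for $j\in\bar J$, and let $W$ be the box $\prod_j[l_j,d_j]$. For a row vector $\pi\in\mathbb R^m$, define
\[
F(\pi)=\max_{w\in W}\,(\pi A-c)w,\qquad
c^\pi_j=\begin{cases}\max\{c_j,\pi A_j\},& j\in J,\\ \pi A_j,& j\in\bar J.\end{cases}
\]

\begin{lem}\label{lem-model}
The problem \RI{} is feasible if and only if $b\ne0$ or $K=0$. If $\pi$ is an optimal solution of
\[
(P)\qquad \min\{F(\pi)\mid \pi b=K\},
\]
then $c^\pi$ is an optimal solution of \RI.
\end{lem}

\begin{proof}
By complementary slackness, $x^0$ is optimal for $(LP_{\bar c})$ if and only if some $\pi$ satisfies $\bar c_j\ge\pi A_j$ on $J$ and $\bar c_j=\pi A_j$ on $\bar J$. In that case $\bar cx^0=\pi b$, so the remaining constraint is $\pi b=K$. For a fixed $\pi$, the nearest such $\bar c$ to $c$ is $c^\pi$, and its distance is
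\[
\sum_{j\in J}d_j\max\{0,\pi A_j-c_j\}+\sum_{j\in\bar J}d_j|\pi A_j-c_j|=F(\pi).\qedhere
\]
\end{proof}

Now consider the linear program
\[
(D)\qquad \max\{Kz-cw\mid (w,z)\in Q\},\qquad Q=\{(w,z)\in W\times\mathbb R\mid Aw=zb\}.
\]
Its dual is $(P)$, because the supremum of $Kz-cw+\pi(Aw-zb)$ over $W\times\mathbb R$ is $F(\pi)$ if $\pi b=K$ and $+\infty$ otherwise. Since $(0,0)\in Q$, the two problems attain a common optimal value whenever $(P)$ is feasible. If $(w^*,z^*)$ is optimal for $(D)$, this value equals $(\pi A-c)w^*$ for every $\pi$ with $\pi b=K$. So the optimal solutions of $(P)$ are exactly the solutions of the complementary slackness conditions
\begin{equation}\label{eq-cs}
\pi b=K,\qquad \pi A_j\le c_j\ \text{ if } w^*_j<d_j,\qquad \pi A_j\ge c_j\ \text{ if } w^*_j>l_j .
\end{equation}

Fixing $z$ in $(D)$ gives the sub-problem
\[
(D^z)\qquad h(z):=\max\{Kz-cw\mid Aw=zb,\ w\in W\},
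\]
where $h(z)=-\infty$ if there is no feasible $w$. To solve $(D)$ is to maximize $h$.

This is the sub-problem of \citet{JGQP} up to a translation. Indeed, $y=zx^0-w$ turns the constraints into theirs, namely $Ay=0$, $-d_j\le y_j\le0$ on $J$ and $|y_j-zx^0_j|\le d_j$ on $\bar J$. The objective becomes their $cy$ plus the constant $(K-cx^0)z$.

\subsection{Unimodality of the function $h(z)$}

Suppose $b\neq0$, so that $Q$ is a polytope. Its image under $(w,z)\mapsto(z,Kz-cw)$ is a convex polygon, possibly degenerate, whose upper boundary is the graph of $h$. Hence $h$ is finite exactly on a closed interval $I$ containing $0$, and it is concave and piecewise linear there. We call the ends of $I$ and the points where the slope changes \emph{turning coordinates}. Every vertex of the polygon is the image of a vertex of $Q$, so every turning coordinate is the $z$-coordinate of a vertex of $Q$.

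\begin{defn}
The \textbf{critical value} $z^*$ is the maximizer of $h$ nearest to $0$. We say that $z$ \textbf{beats} $z'$ if $h(z)>h(z')$, or if $h(z)=h(z')$ and $|z|<|z'|$. The common value may be $-\infty$.
\end{defn}

The maximizers form an interval whose ends are turning coordinates. Thus $z^*$ is $0$ or a turning coordinate.

\begin{lem}\label{lem-uni}
If $z^*\le z<z'$ or $z'<z\le z^*$, then $z$ beats $z'$.
\end{lem}

\begin{proof}
By symmetry, let $z^*\le z<z'$. Concavity gives $h(z)\ge h(z')$, so it suffices to show that equality forces $z\ge0$. If the common value is $-\infty$, then $z$ lies to the right of $I$, and $I$ contains $0$. If it is finite, concavity gives $h(z^*)\le h(z)$. Then every point of $[z^*,z']$ is a maximizer, and the choice of $z^*$ gives $0\le z^*\le z$.
\end{proof}

\section{Solving the problem \RI{} for a unimodular matrix}\label{sec-solve}

In this section, we bound the denominator of $z^*$ and then give the algorithm. The three assumptions are those of \citet{JGQP}. The vector $c$ and the number $K$ remain arbitrary.

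\begin{asm}\label{asm-A}
$A$ is unimodular: it is integral of rank $m$, and each basis $B$ has determinant $\pm1$.
\end{asm}

\begin{asm}\label{asm-int}
The entries of $x^0$ and $d$ are integers.
\end{asm}

\begin{asm}\label{asm-oracle}
A routine is available which, given $z$, returns an optimal solution of $(D^z)$ or reports that $(D^z)$ is infeasible.
\end{asm}

A totally unimodular matrix satisfies Assumption~\ref{asm-A} once redundant rows are deleted. We use this assumption only through Cramer's rule, by which all entries of $B^{-1}A$ lie in $\{0,\pm1\}$.

\subsection{Denominators of turning coordinates}

For $b\ne0$, let
\[
R=\sum_j d_j,\qquad N=\sum_j x^0_j,\qquad \varepsilon=\frac1{2N^2},\qquad
S=\Big\{\frac pq \;\Big|\; p,q\in\mathbb Z,\ 1\le q\le N\Big\}.
\]
Distinct elements $p/q$ and $p'/q'$ of $S$ differ by at least $1/(qq')\ge2\varepsilon$.

\begin{lem}\label{lem-den}
Every turning coordinate, and hence $z^*$, lies in $S\cap[-R,R]$.
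\end{lem}

\begin{proof}
Let $(w,z)$ be a vertex of $Q$, and let $T=\{j\mid l_j<w_j<d_j\}$. The vectors $b$ and $A_j$ $(j\in T)$ are linearly independent, since a dependence would let us move $(w,z)$ in two opposite directions within $Q$. Extend the columns $A_j$ $(j\in T)$ to a basis $B$ of $A$. As $b$ is not in the span of these columns, some row $\rho$ of $B^{-1}$ has $\rho b\ne0$ and $\rho A_j=0$ for all $j\in T$. Put $r=\rho A\in\{0,\pm1\}^n$. Multiplying $Aw=zb=zAx^0$ by $\rho$ gives
\[
z=\frac{rw}{rx^0}.
\]
The denominator is a nonzero integer of absolute value at most $N$. The numerator is an integer of absolute value at most $R$, because $w_j\in\{l_j,d_j\}$ whenever $r_j\ne0$.
\end{proof}

\subsection{An algorithm for the problem \RI}

For the rounding we use Legendre's theorem \citep[Theorem~184]{HW}: \emph{if $|u-p/q|<1/(2q^2)$ for integers $p$ and $q\ge1$, then $p/q$ is a convergent of the continued fraction of $u$.} The denominators of the convergents grow at least as fast as the Fibonacci numbers. So Euclid's algorithm lists all convergents with denominator at most $N$ in $O(\log 2N)$ steps.

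\begin{algorithm}[htbp]
\caption{Solving the problem \RI.}\label{alg}
\begin{enumerate}
\item If $b=0$ and $K\ne0$, report infeasibility and stop. If $b=0$ and $K=0$, put $z^*:=0$ and go to Step~4.
\item Put $u:=-R$ and $v:=R$. While $v-u\ge\varepsilon$, do the following. Evaluate $h$ at $z_1:=(2u+v)/3$ and $z_2:=(u+2v)/3$. If $z_1$ beats $z_2$, put $v:=z_2$; otherwise put $u:=z_1$.
\item Obtain $z^*$ as the convergent of $u$ that lies in $S\cap[u,v]$.
\item Compute an optimal solution $w^*$ of $(D^{z^*})$.
\item Take $\pi^*$ from the complementary slackness conditions \eqref{eq-cs}, and return $c^{\pi^*}$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm-main}
Under Assumptions~\ref{asm-A}--\ref{asm-oracle}, Algorithm~\ref{alg} solves the problem \RI{} with $O(\log\mathcal L)$ instances of the sub-problem $(D^z)$.
\end{thm}

\begin{proof}
Step~1 is correct by Lemma~\ref{lem-model}, and because $h$ is constant when $b=0$ and $K=0$. Let $b\ne0$. We claim that $z^*\in[u,v]$ throughout Step~2. This holds at the start by Lemma~\ref{lem-den}, and Lemma~\ref{lem-uni} preserves it. Indeed, if $z_1$ beats $z_2$, then $z_2$ does not beat $z_1$, so $z^*<z_2$. If $z_1$ does not beat $z_2$, then $z^*>z_1$.

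By Lemma~\ref{lem-den}, $z^*=p/q$ with $1\le q\le N$. When the loop ends, $|u-z^*|<\varepsilon\le1/(2q^2)$, so $z^*$ is a convergent of $u$. The interval $[u,v]$ is too short to contain a second element of $S$, so Step~3 finds $z^*$. Thus $(w^*,z^*)$ is optimal for $(D)$, $\pi^*$ is optimal for $(P)$, and $c^{\pi^*}$ is optimal for \RI{} by Lemma~\ref{lem-model}.

Each iteration solves two sub-problems and multiplies $v-u$ by $2/3$. So there are at most $1+\log_{3/2}(4RN^2)$ iterations, and $4RN^2\le4\mathcal L^6$.
\end{proof}

\subsection{A formula for the last step}

The proof of the main theorem is complete, since Step~5 is the same appeal to duality that ends the algorithm of \citet{JGQP}. They do not say how to carry it out. We now show that it costs at most one more sub-problem, provided that the routine also returns the usual certificate for its answer.

For every $\pi$, weak duality for $(D^z)$ gives
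\[
h(z)\le L_\pi(z):=F(\pi)+(K-\pi b)z\qquad\text{for all } z .
\]
The certificate for a feasible $(D^z)$ is an optimal dual solution, that is, a vector $\pi$ with $L_\pi(z)=h(z)$. The certificate for an infeasible $(D^z)$ is a vector $\rho$ with
\begin{equation}\label{eq-cut}
\rho A\in\{0,\pm1\}^n,\qquad \max_{w\in W}\rho Aw<z\,\rho b .
\end{equation}
The dual simplex method for bounded variables ends with one of these, $\rho$ being a row of $\pm B^{-1}$. In a network, they are optimal node potentials and a violated cut.

\begin{thm}\label{thm-last}
Let $\pi^0$ be an optimal dual solution of $(D^{z^*})$. If $\pi^0b=K$, then $\pi^0$ solves $(P)$. Otherwise let $\sigma$ be the sign of $K-\pi^0b$, and solve $(D^z)$ for $z=z^*+\sigma\varepsilon$. If it has an optimal dual solution $\pi^1$, put $\rho=\pi^1-\pi^0$. If it is infeasible, take $\rho$ as in \eqref{eq-cut}. Then $\rho b\neq0$, and $(P)$ is solved by
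\[
\pi^*=\pi^0+\lambda\rho,\qquad \lambda=\frac{K-\pi^0b}{\rho b}.
\]
\end{thm}

\begin{proof}
A vector $\pi$ with $\pi b=K$ has $F(\pi)=L_\pi(z^*)$, so it solves $(P)$ as soon as $L_\pi(z^*)\le h(z^*)$. This settles the case $\pi^0b=K$, which includes $b=0$. In the other two cases, the choice of $\lambda$ gives $\pi^*b=K$, and we check the inequality.

Suppose $(D^z)$ is feasible. By Lemma~\ref{lem-den}, no turning coordinate lies strictly between $z^*$ and $z^*+2\sigma\varepsilon$, so $h$ is finite and affine on this segment. The line $L_{\pi^1}\ge h$ touches $h$ at the midpoint $z$, and therefore agrees with $h$ on the whole segment. Hence $L_{\pi^1}(z^*)=h(z^*)$, and $\sigma(K-\pi^1b)\le0$ because $z^*$ is a maximizer. It follows that $\sigma\rho b\ge\sigma(K-\pi^0b)>0$, so $0<\lambda\le1$. Since $L_\pi(z^*)$ is convex in $\pi$, we get $L_{\pi^*}(z^*)\le h(z^*)$.

Suppose $(D^z)$ is infeasible. The integer $\mu=\max_{w\in W}\rho Aw$ satisfies
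\[
z^*\rho b=\rho Aw^*\le\mu<z\,\rho b .
\]
Hence $\sigma\rho b>0$, so $\lambda>0$, and $\mu/(\rho b)$ is within $\varepsilon$ of $z^*$. This fraction lies in $S$, because $\rho b=\rho Ax^0$ is an integer of absolute value at most $N$. So it equals $z^*$, and
\[
L_{\pi^*}(z^*)=F(\pi^*)\le F(\pi^0)+\lambda\mu=F(\pi^0)+(K-\pi^0b)z^*=h(z^*).\qedhere
\]
\end{proof}

\section{Applications to two network problems}\label{sec-app}

In this section, $T_{MCF}$ denotes the time needed to solve a minimum cost flow problem on a network $(V,E)$, including the computation of optimal potentials or a violated cut. By \citet{Orl}, we may take $T_{MCF}=O(|E|\log|V|\,(|E|+|V|\log|V|))$.

\subsection{The Hitchcock problem}

Here $(LP_c)$ ships given supplies from sources to terminals with given demands, and $n$ is the number of source--terminal pairs. After the demand equations are negated, $A$ is the incidence matrix of a bipartite network. So $A$ is totally unimodular, and $(D^z)$ is a minimum cost flow problem with supplies $zb$ and bounds $l_j\le w_j\le d_j$. Theorems~\ref{thm-main} and~\ref{thm-last} now give the bound of \citet{JGQP}.

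\begin{thm}
For integral $x^0$ and $d$, the problem \RI{} on the Hitchcock problem is solvable in $O(T_{MCF}\log\mathcal L)$ time.
\end{thm}

\subsection{The shortest path problem}

Here $A$ is the incidence matrix of a directed network, $b=e_s-e_t$ is the difference of two unit vectors, and $x^0$ is the indicator vector of an $s$--$t$ path. For integral $d$, \citet{JGQP} obtained the bound $O(T_{MCF}\log\max\{d_{max},n\})$. The form of $(D)$ shows that no search is needed. It is enough to add one arc to the flow model of \citet{AO} for the ordinary inverse problem.

\begin{thm}
For any real weights $d>0$, the problem \RI{} on the shortest path problem is solvable in $O(T_{MCF})$ time.
\end{thm}

\begin{proof}
The vector $-b$ is the column of a new arc $(t,s)$. So $(D)$ is a minimum cost circulation problem in which this arc has cost $-K$ and carries the flow $z$. The equation at $s$ gives $|z|\le\sum_jd_j=R$, so we may give the new arc the bounds $\pm(R+1)$, which are never attained. Optimal potentials $\pi$ then give it reduced cost $-K+\pi b=0$. On the old arcs they satisfy the inequalities in \eqref{eq-cs}. Hence $\pi$ solves $(P)$, and $c^\pi$ is optimal by Lemma~\ref{lem-model}.
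\end{proof}

\section{Conclusions and further research}\label{sec-con}

The $O(\log\mathcal L)$ bound for the problem \RI{} follows from two facts about the critical value. Comparing two sub-problems tells which third of an interval may be discarded, and unimodularity bounds the denominator of the value by $\sum_jx^0_j$. With certificates, one more sub-problem yields the new costs by a formula. For shortest paths, a single minimum cost flow suffices.

Like \citet{JGQP}, we have placed no bounds on the new costs. It would be useful to extend the argument to such bounds and to other norms, and to decide whether the Hitchcock case can also be solved with a constant number of minimum cost flows.

\end{document}
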